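\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{assump}[theor]{Assumption}
\newtheorem{defi}[theor]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lost}{\operatorname{Lost}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.}\ }

\title{Denoising Most Distances in Metric Measure Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Jiradilok and Mossel determined the accuracy at which all pairwise distances in a metric measure space can be denoised. We ask how many distances are lost when a finer accuracy $t$ is demanded. On Ahlfors $d$-regular spaces with $n$ points and sparsity $s$, the optimal lost fraction is $1/(snt^2)$, up to a logarithm, over a polynomial range of $t$. We give a polynomial-time algorithm whose lost fraction decays like $t^{-(d+2)}$, and a low-degree lower bound with the same decay. For dense graphs, the algorithm recovers almost all distances at the statistically optimal accuracy when $d\ge(1+\sqrt{17})/2$. In every smaller dimension it falls short by a power of $n$, and the low-degree bound matches it.
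\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Noisy distances and the uniform threshold}
Let $X_1,\dots,X_n$ be independent samples from an unknown metric probability space $(M,\dist,\mu)$, and put $D_{uv}=\dist(X_u,X_v)$. Each pair is measured with probability $s$, and a measurement is a noisy version of $p(D_{uv})$ for a link function $p$. Soft random geometric graphs and distances with additive noise are the basic cases.

Huang, Jiradilok and Mossel \cite{HJM} assume that balls of radius $r$ have mass at least $\phi(r)$. They show that all distances can be recovered within $O(r)$ when $sn\phi(r)r^2\ge C\log n$, and that this condition is sharp. For $\phi(r)\asymp r^d$ the threshold is, up to a logarithm,
\[
r_*:=(sn)^{-1/(d+2)} .
\]

\step{Lost distances}
Figure 2 of \cite{HJM} explains this threshold by a small cap that has been duplicated: the data cannot tell in which copy a vertex lies. This spoils only the distances inside the cap, a vanishing fraction of all pairs. So failure at the threshold says little about the remaining pairs, and we ask:

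\emph{If we insist on an accuracy $t$ finer than $r_*$, how many distances must be given up, and how many must an efficient algorithm give up?}

For an estimator $\widehat D$, write
\[
\Lost_t(\widehat D):=\frac{\#\{(u,v):u\ne v,\ |\widehat D_{uv}-D_{uv}|>t\}}{n(n-1)} .
\]

\subsection*{Examples}
We work with Ahlfors $d$-regular spaces, where $\mu(B(x,\rho))\asymp\rho^d$ and $d>0$ need not be an integer. They include compact manifolds, finite metric graphs, balls in the Heisenberg group, and self-similar Cantor sets and carpets. The link is known and bi-Lipschitz, as in the first case of the distance recovery corollary of \cite{HJM}. The upper bound on the mass of balls is an additional assumption. Section~\ref{sec:model} gives the precise model.

\subsection*{Results}
The answer involves two scales below $r_*$:
\[
\delta_0:=(sn^2)^{-\frac1{2d+2}},\qquad
\delta_1:=(sn)^{-\frac{3d+4}{2(d+2)^2}},\qquad
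\delta:=\max\{\delta_0,\delta_1\}.
\]
Constants $c,C$ depend only on the model parameters, $n$ is large, and $a\lesssim b$ means $a\le b\log^Cn$.

\begin{theor}[Efficient recovery]\label{thm:alg}
There is a polynomial-time algorithm that, given $t\in(0,1]$, outputs $\widehat D$ such that, with probability $1-O(n^{-10})$,
\[
\Lost_t(\widehat D)\lesssim(\delta/t)^{d+2}.
\]
There is also a polynomial-time estimator whose root mean square error over all pairs is $\lesssim\delta$, with the same probability.
\end{theor}

Markov's inequality applied to the second statement would give only $(\delta/t)^2$. The exponent $d+2$ needs a further algorithmic step.

\subsection*{Information-theoretic bounds}
Let $\mathcal L(t)$ be the infimum over all estimators of the supremum of $\E\Lost_t$ over $d$-regular spaces. Our lower bounds concern the \emph{binary model}, a soft random geometric graph with $p(x)=3/4-x/2$.

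\begin{theor}[Optimal lost fraction]\label{thm:it}\leavevmode
\begin{enumerate}
\item[(a)] If $C\delta_0\sqrt{\log n}\le t\le1$, then $\mathcal L(t)\le C\log n/(snt^2)$.
\item[(b)] In the binary model, if $t\le cr_*$, then $\mathcal L(t)\ge c\min\{1,1/(snt^2)\}$.
\item[(c)] In the binary model, if $t\le c\delta_0$, then $\mathcal L(t)\ge c$.
\end{enumerate}
\end{theor}

So almost all distances can be recovered down to accuracy $\max\{\delta_0,(sn)^{-1/2}\}$, up to logarithms. Between that scale and $r_*$, the average vertex loses about $1/(st^2)$ of its distances, whatever the dimension.

\subsection*{A statistical-computational gap}
The estimator in Theorem~\ref{thm:it}(a) searches over all partitions of the vertices. Low-degree polynomials cannot match it.

\begin{theor}[Low-degree lower bound]\label{thm:ld}
For every $\zeta>0$ there is $\gamma>0$ such that the following holds in the binary model. Let
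\[
\delta_0\le t\le n^{-\zeta}r_*,\qquad f:=\min\{1,\ n^{-\zeta}(\delta_1/t)^{d+2}\}.
\]
There are $\varepsilon\in(2t,Ct]$ and a random $d$-regular space, made of two halves of equal mass, such that conditionally on $X_1$ and $X_2$ lying in different halves:
\begin{enumerate}
\item $D_{12}$ equals $\frac12$ with probability $1-f$, and each of $\frac12\pm\varepsilon$ with probability $f/2$;
\item every polynomial $\psi$ of degree at most $n^\gamma$ in the observations satisfies
\[
\E(\psi-D_{12})^2\ge(1-o(1))f\varepsilon^2 .
\]
\end{enumerate}
\end{theor}

The constant guess $\frac12$ has mean square error $f\varepsilon^2$. An estimator with $\E\Lost_t=o(f)$ would have mean square error $o(f\varepsilon^2)$, after relabeling the vertices at random and rounding to the three possible values. In this sense $f$ is a low-degree barrier for the lost fraction. Such a bound is evidence of hardness. It is not a proof for all algorithms, and general forms of the low-degree conjecture have counterexamples \cite{BHJK}.

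\step{Comparing the bounds}
When $\delta_1\ge\delta_0$, Theorems~\ref{thm:alg} and~\ref{thm:ld} match throughout $\delta_1\le t\le r_*$, up to arbitrarily small powers of $n$. This covers every dimension if $sn\le\sqrt n$. For $s=1$ the condition reads $d^2-d-4\le0$, that is,
\[
d\le d_c:=\tfrac12(1+\sqrt{17})\approx2.56 .
\]
For $s=1$ and $d\ge d_c$, the algorithm recovers almost all distances at the optimal accuracy $n^{-1/(d+1)}$, up to logarithms. The table lists the exponent $a$ of the accuracy $n^{-a}$ for $s=1$.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$d=1$&$d=2$&$d=3$\\
\midrule
all pairs \cite{HJM}&$1/3$&$1/4$&$1/5$\\
almost all pairs, polynomial time&$7/18$&$5/16$&$1/4$\\
almost all pairs, unlimited time&$1/2$&$1/3$&$1/4$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{number} of lost pairs shows a gap in every dimension. Just below $t=r_*$, the optimal lost fraction is about $r_*^d$, while the low-degree barrier is about $r_*^{d/2}$.

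\subsection*{Related work}
The closest work is \cite{HJM}, whose estimator uses exhaustive search and has error $r_*$, up to a logarithm. We reuse its averages over clusters and its independent vertex blocks. On Riemannian manifolds, distances were denoised in \cite{HJM25,FMR}, and \cite{HJM26} uses curvature bounds to reach uniform error $\lesssim(sn)^{-2/(d+5)}$.

Mean square error has been studied for graphons and latent variable matrices. The scale $\max\{\delta_0,(sn)^{-1/2}\}$ is, up to logarithms, the familiar least squares rate \cite{GLZ,GLMZ}. With Markov's inequality it gives Theorem~\ref{thm:it}(a) with an extra term $\delta_0^2/t^2$, which would dominate for $s=1$ and $d>1$. Among efficient methods, Chatterjee \cite{Cha} applied singular value thresholding to distance matrices, and Xu's analysis \cite{Xu} gives it root mean square error $r_*$ in our setting. Two-sided nearest neighbors \cite{SPD}, analyzed for noise of constant variance, give $\max\{\delta_0,(s^2n)^{-1/4}\}$. For $s=1$ this equals $\delta$ when $d\ge3$. For every $d<3$, our $\delta$ improves on both of these efficient rates by a power of $n$.

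Theorem~\ref{thm:ld} uses the cumulant bound of Schramm and Wein \cite{SW}, which Luo and Gao \cite{LG} applied to graphons. Conditioning the cumulants on latent labels is an idea of Even, Giraud and Verzelen \cite{EGV}. The scale $\delta_1$ corresponds to their spectral threshold for clustering, applied inside a ball of radius $r_*$.

\subsection*{Proof ideas}
\subsubsection*{Ingredient 1: cells}
A preliminary step groups the vertices into cells of diameter about $r_*$, each with at most about $m=nr_*^d$ vertices.

\subsubsection*{Ingredient 2: spectral estimation on strips}
The rows of one cell form an $m\times n$ strip of the data. Its Gram matrix, with the diagonal deleted, detects singular values down to $(mn)^{1/4}s^{-1/2}$. This is far below the noise level $(n/s)^{1/2}$ of the full matrix, and it produces the scale $\delta_1$. Diagonal deletion is standard for unbalanced matrices \cite{CLCPC}, and principal components within neighborhoods appear in \cite{Feng}.

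\subsubsection*{Ingredient 3: averaging refinement}
Vertices within distance $t$ have rows that agree entrywise within $O(t)$. We cannot identify such vertices. Instead, a semidefinite program finds weights on pairs whose estimated rows agree within $O(t)$, apart from a residual of small operator norm. We show that averaging with \emph{any} feasible weights is accurate on most entries. The proof combines expander decomposition \cite{KVV} with the sup-norm stability of electrical flows on expanders \cite{KM}. The program is related to the $k$-means relaxation of \cite{PW} and the self-averaging program of \cite{SCV}.

\subsection*{Open questions}
\begin{enumerate}
\item When $\delta_0>\delta_1$, our algorithm loses a fraction $(\delta_0/t)^{d+2}$, while our barrier is $(\delta_1/t)^{d+2}$. We do not determine the efficient lost fraction in this regime. What is it?
\item Our hard spaces are totally disconnected and depend on $n$. Do the exponents change for geodesic spaces?
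\end{enumerate}

\section{Graph model and standing assumptions}\label{sec:model}

\begin{assump}[Regular space]
The space has diameter at most $1$, and
\[
C_\mu^{-1}\rho^d\le\mu(B(x,\rho))\le C_\mu\rho^d\qquad(x\in M,\ 0<\rho\le1).
\]
\end{assump}

By the usual packing argument, for $\rho'\le\rho$, a set of diameter $O(\rho)$ splits into $O((\rho/\rho')^d)$ sets of diameter at most $\rho'$.

\begin{assump}[Link]
The function $p:[0,1]\to\mathbb R$ is known and decreasing, and
\[
\ell_p|x-y|\le|p(x)-p(y)|\le L_p|x-y| .
\]
\end{assump}

To \emph{invert} a number is to project it onto $p([0,1])$ and apply $p^{-1}$. This map is $1/\ell_p$-Lipschitz, so it suffices to estimate the matrix $P_{uv}:=p(D_{uv})$.

\begin{defi}[Observations]
Let $V=[n]$ and $1/n\le s\le1$. Given the latent points, we observe $Z_{uv}=Z_{vu}$, independently over unordered pairs. It equals $\widetilde Z_{uv}$ with probability $s$ and $0$ otherwise, where $\widetilde Z_{uv}$ is $K$-subgaussian with mean $P_{uv}$. Put $Y_{uv}=Z_{uv}/s$ and $Y_{uu}=p(0)$, so that $Y$ has conditional mean $P$.

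In the \emph{binary model}, $\widetilde Z_{uv}\in\{0,1\}$, $p(x)=3/4-x/2$, and $C_\mu$ exceeds a suitable constant depending on $d$.
\end{defi}

The model parameters are $d,C_\mu,p,K$. The algorithms know these and $s$. We treat eigendecompositions and semidefinite programs as polynomial-time operations and ignore inverse-polynomial rounding errors.

\section{Basic definitions, events, and concentration}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and largest-entry norms. ``With high probability'' means with probability $1-O(n^{-10})$. The definitions give
\[
n^{-1/(d+1)}\le\delta_0\le r_*,\qquad r_*^{3/2}\le\delta_1\le r_*,\qquad \delta_1^{d+2}=\frac{r_*^{d/2}}{sn}.
\]

\subsection{Concentration}
Condition on the latent points. Since $\E|Z_{uv}|^j\le sC^jj!$, Bernstein's inequality gives, for a fixed set $\Omega$ of unordered pairs and fixed signs,
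\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big|\sum_{e\in\Omega}\pm(Y_e-P_e)\Big|\ge x|\Omega|\Big)\le2\exp(-cs|\Omega|\min\{x^2,1\}).
\end{equation}

In proving Theorem~\ref{thm:alg} we may assume $|\widetilde Z_{uv}|\le\log n$. Indeed, take the union of $\{|\widetilde Z_{uv}|>\log n\}$ and an independent event of probability $n^{-30}$. On this union, replace $\widetilde Z_{uv}$ by its conditional mean, which is $O(1)$. The mean is preserved, absolute moments do not increase, and with high probability no entry changes.

We use the matrix Bernstein inequality \cite{Tropp} in the following form. Let $M_i$ be independent centered matrices with at most $n$ rows and columns. Suppose that $\|M_i\|\le b$, and that $\sum\E M_iM_i^\top$ and $\sum\E M_i^\top M_i$ have norm at most $\sigma^2$. Then $\|\sum M_i\|\le C(\sigma\sqrt{\log n}+b\log n)$ with probability at least $1-n^{-20}$.

\begin{lemma}[Projected noise]\label{lem:noise}
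For fixed orthogonal projections $\Pi,\Pi'$ of rank at most $k$, with probability at least $1-n^{-20}$,
\[
\|\Pi(Y-P)\Pi'\|\le C\sqrt{\frac{k\log n}{s}}+\frac{C\log^2n}{s}.
\]
\end{lemma}

\begin{proof}
The summands $(Y_{uv}-P_{uv})\Pi(e_ue_v^\top+e_ve_u^\top)\Pi'$ have norm at most $C\log n/s$. Each $Y_{uv}$ has variance at most $C/s$, and $\sum_{u,v}\Pi e_ue_v^\top\Pi'e_ve_u^\top\Pi=\operatorname{tr}(\Pi')\Pi$. Hence $\sigma^2\le Ck/s$.
\end{proof}

\subsection{Vertex blocks and the latent event}
Split $V$ into four nearly equal parts. Let $S$ be the union of two of them, and call the others $V_0$ and $V_1$. We estimate the distances inside $S$; the six choices of $S$ cover all pairs. Split $V_0$ further into $\lceil\log_2n\rceil$ nearly equal \emph{blocks}, of size about $n'\asymp n/\log n$.

\begin{lemma}[Latent event]\label{lem:latent}
With high probability the following hold.
\begin{enumerate}
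\item Let $V'$ be $V$ or a block, $v\in V$, and $\delta_0/2\le\rho\le1$. The number of $u\in V'$ with $D_{uv}<\rho$ lies between $c|V'|\rho^d$ and $C|V'|\rho^d$.
\item For all $u,u',u_0\in V$, the averages of $(P_{uw}-P_{u_0w})(P_{u'w}-P_{u_0w})$ over $w\in S$ and over $w\in V_1$ differ by at most $CD_{uu_0}D_{u'u_0}\sqrt{\log n/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), condition on $X_v$ and apply Chernoff's bound at dyadic radii, using $n\delta_0^d\ge n^{1/(d+1)}$. For (2), condition on the three points and apply Hoeffding's inequality; every term is at most $L_p^2D_{uu_0}D_{u'u_0}$ in absolute value. Finish with a union bound.
\end{proof}

Through Section~\ref{sec:main} we condition on latent points satisfying this lemma. Set
\[
r:=r_*\log^6n .
\]
If $r>1$, then $\delta\ge\log^{-9}n$ and Theorem~\ref{thm:alg} is trivial. So assume $r\le1$.

\section{Localization into cells}

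\begin{prop}[Coarse distances]\label{prop:loc}
Using only entries with an endpoint in $V_0$, one can compute in polynomial time a symmetric $D^0$ such that, with high probability, $|D^0_{uv}-D_{uv}|\le r$ for all $u,v\notin V_0$.
\end{prop}

\begin{proof}
We use the blocks one at a time. We maintain distance estimates with error at most $\rho$ on the unused vertices, computed from entries with a used endpoint. Initially $\rho=1$ and all estimates are $0$. It suffices to show that one fresh block $V'$ halves $\rho$ whenever $\rho>r$. Let $\eta>0$ be a small constant and $\epsilon=\eta^{d+1}$. The constants $c,C$ below do not depend on $\eta$.

\step{Local low-rank approximation}
For $w\in V'$, let $Q=Q_w$ consist of the vertices of $V'$ at estimated distance at most $2\rho$ from $w$. It contains all those within true distance $\rho$ and none beyond $3\rho$. Thus $|Q|\asymp n'\rho^d$ and $s|Q|\rho^2\ge c\log^{11}n$. The entries inside $V'$ are fresh, so Lemma~\ref{lem:noise} shows that $N:=(Y-P)_{Q,Q}$ has norm $o(\rho|Q|)$.

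Splitting $Q$ into sets of diameter $\epsilon\rho/L_p$ gives a matrix $A$ of rank at most $q=\lceil C\epsilon^{-d}\rceil$ with $\|A-P_{Q,Q}\|_{\max}\le\epsilon\rho$. Let $\widehat A$ be the best rank-$q$ approximation of $Y_{Q,Q}$. Its optimality gives
\[
\|\widehat A-P_{Q,Q}\|_F^2-\|A-P_{Q,Q}\|_F^2\le2\langle N,\widehat A-A\rangle
\le2\sqrt{2q}\,\|N\|\big(\|\widehat A-P_{Q,Q}\|_F+\|A-P_{Q,Q}\|_F\big).
\]
Hence $\|\widehat A-P_{Q,Q}\|_F\le2\epsilon\rho|Q|$.

\step{Candidates}
Every vertex has at least $m':=\lceil cn'(\eta\rho)^d\rceil$ vertices of $V'$ within distance $\eta\rho$. For each $w$ and each row of its matrix $\widehat A$, call the set of positions of the $m'$ largest entries a \emph{candidate}. There are at most $n^2$ candidates. For a candidate $U$, let $P_U(v)$ and $Y_U(v)$ be the averages of $P_{uv}$ and $Y_{uv}$ over $u\in U$.

Fix $v$, and take $w\in V'$ within $\eta\rho$ of it. Among the at least $m'$ vertices of $Q_w$ within $\eta\rho$ of $w$, some $u$ has Euclidean row error at most $2\epsilon\rho|Q|/\sqrt{m'}$. On any $m'$ positions, the average error of this row is at most $2\epsilon\rho|Q|/m'\le C\eta\rho$. Row $u$ of $P_{Q,Q}$ has $m'$ entries of size at least $p(0)-L_p\eta\rho$. So its candidate $U$ has $P_U(u)\ge p(0)-C\eta\rho$. Since $D_{uv}\le2\eta\rho$, also $P_U(v)\ge p(0)-C\eta\rho$.

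\step{New estimates}
By \eqref{eq:bern}, $|Y_U(v)-P_U(v)|\le\eta\rho$ for all candidates $U$ and all unused $v\notin V'$. Let $U_v$ maximize $Y_U(v)$. Then $P_{U_v}(v)\ge p(0)-C\eta\rho$, so the average distance from $v$ to $U_v$ is at most $C\eta\rho$. Consequently $|Y_{U_v}(v')-P_{vv'}|\le C\eta\rho$ for all unused $v,v'\notin V'$. Invert and symmetrize. For small $\eta$ the error is at most $\rho/2$. Each round fails with probability $O(n^{-19})$.
\end{proof}

Choose a maximal set of centers in $S$ whose mutual $D^0$-distances exceed $3r$, and assign each vertex of $S$ to a $D^0$-nearest center. This partitions $S$ into \emph{cells} $I$ with centers $u_I$. The centers are $2r$-separated, and every vertex lies within $4r$ of its center. So there are at most $Cr^{-d}$ cells, each of size at most $Cm$, where
\[
m:=nr^d,\qquad \log^{12}n\le smr^2\lesssim1 .
\]

\section{Spectral estimation on strips}

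If the rows of a matrix $E$ are grouped by cells, let $\|E\|_\row$ be the largest operator norm of the strip of rows belonging to one cell. Define $\|E\|_\col$ in the same way for columns.

\begin{prop}[Strip estimate]\label{prop:strip}
Let $\tau:=n\delta^{(d+2)/2}\log^Cn$ for a suitable $C$. One can compute in polynomial time a matrix $\widetilde P$ such that, with high probability,
\[
\widetilde P=P_{S,S}+E+E',\qquad\|E\|_\row\le\tau,\qquad\|E'\|_\col\le\tau,\qquad\|\widetilde P-P_{S,S}\|_F\lesssim n\delta .
\]
\end{prop}

\begin{proof}
Put $\tau_0^2=n^2\delta^{d+2}$. We will use
\begin{equation}\label{eq:scales}
\frac{\sqrt{mn}}s+\frac{\delta^{-d}}s+nr^2+\frac1{s^2}\lesssim\tau_0^2 .
\end{equation}
The first term is $\lesssim n^2\delta_1^{d+2}$. The bound on the second restates $\delta\ge\delta_0$. For the third, $n\delta^{d+1}\ge1$ gives $\tau_0^2\ge n\delta\ge nr_*^2$. The fourth is at most the first, because $1/s\le m\le n$.

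Condition on the entries meeting $V_0$, assume the conclusion of Proposition~\ref{prop:loc}, and fix a cell $I$.

\step{The Gram matrix}
For $w\in V_1$, define $y_w\in\mathbb R^I$ by $y_w(u)=Y_{uw}-p(D^0_{u_Iw})$. These variables are independent, with means $R_{uw}=O(r)$ and second moments $O(1/s)$. Let $M_w$ be $y_wy_w^\top$ with its diagonal set to zero, and let $G=\sum_wM_w$. We have
\[
(M_w^2)_{uu'}=y_w(u)y_w(u')\sum_{z\in I\setminus\{u,u'\}}y_w(z)^2 .
\]
Thus $\E M_w^2$ has diagonal entries $O(m/s^2)$ and other entries $O(r^2m/s)$. Its norm is at most $C(m/s^2)(1+smr^2)\lesssim m/s^2$.

Except with probability $e^{-csm}$, at most $Csm$ of the pairs $uw$ with $u\in I$ are measured, and then $\|M_w\|\le\|y_w\|^2\lesssim m/s$. Setting $M_w=0$ on the exceptional event changes its mean by $n^{-\omega(1)}$ and can only decrease $\E M_w^2$ in the semidefinite order. Matrix Bernstein therefore gives $\|G-\E G\|\lesssim\sqrt{mn}/s$. The matrix $\E G$ is $RR^\top$ without its diagonal, whose entries are $O(nr^2)$. By \eqref{eq:scales},
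\begin{equation}\label{eq:gram}
\|G-RR^\top\|\lesssim\tau_0^2 .
\end{equation}

\step{The projection}
The cell splits into at most $L:=\lceil C(r/\delta)^d\rceil$ sets of diameter at most $\delta$. So each of $R$ and $P_{I,S}$ is within $O(\delta)$, entrywise, of a matrix with at most $L$ distinct rows. For both, the singular values satisfy
\begin{equation}\label{eq:tail}
\sum_{j>L}\sigma_j^2\le C\delta^2mn .
\end{equation}
In particular $\sigma_{2L+1}(R)^2\le C\delta^2mn/L\le C\tau_0^2$.

Let $\Pi_I$ project onto the span of the constant vector and the top $2L$ eigenvectors of $G$, with $\Pi_I=\Id$ if $|I|\le2L$. For a unit vector $x\in\ker\Pi_I$, Weyl's inequality and \eqref{eq:gram} give
\[
\|x^\top R\|^2\le\sigma_{2L+1}(R)^2+2\|G-RR^\top\|\lesssim\tau_0^2 .
\]

\step{Passing from $V_1$ to $S$}
Let $\Delta_{uw}=P_{uw}-P_{u_Iw}$. Since $x$ is orthogonal to constants, $x^\top R=x^\top\Delta_{I,V_1}$ and $x^\top P_{I,S}=x^\top\Delta_{I,S}$. By Lemma~\ref{lem:latent}(2),
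\[
\Big\|\Delta_{I,S}\Delta_{I,S}^\top-\frac{|S|}{|V_1|}\Delta_{I,V_1}\Delta_{I,V_1}^\top\Big\|
\lesssim mr^2\sqrt n\lesssim\frac{\sqrt n}s\lesssim\tau_0^2 .
\]
We conclude that $\|(\Id-\Pi_I)P_{I,S}\|\lesssim\tau_0$.

\step{The estimator}
Now restrict $P$ and $Y$ to $S\times S$. Let $\Pi=\bigoplus_I\Pi_I$, which has rank $O(\delta^{-d})$ and is independent of these entries of $Y$. Set
\[
\widetilde P=\Pi Y\Pi,\qquad E=\Pi(Y-P)\Pi-(\Id-\Pi)P,\qquad E'=-\Pi P(\Id-\Pi).
\]
Lemma~\ref{lem:noise} and \eqref{eq:scales} give $\|\Pi_I(Y-P)\Pi\|\lesssim\tau_0$. With the previous step and the symmetry of $P$, this proves both strip bounds.

Finally, $\Pi_I(Y-P)\Pi$ has rank at most $2L+1$, and $(\Id-\Pi_I)P_{I,S}$ satisfies \eqref{eq:tail}. So each has squared Frobenius norm $\lesssim L\tau_0^2+\delta^2mn$. Summing over cells gives $\lesssim n^2\delta^2$. Also $\|E'\|_F\le\|(\Id-\Pi)P\|_F$, which completes the proof.
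\end{proof}

\section{Averaging refinement}

This section is deterministic. It converts bounds on strips into bounds on most entries.

\begin{prop}[Refinement]\label{prop:ref}
Let $P$ be a symmetric $S\times S$ matrix with entries $O(1)$, and let $t\ge n^{-2}$. Suppose the cells are refined by an unknown partition into at most $k$ \emph{classes}, such that rows of $P$ in one class differ by at most $t$ in every entry. Suppose we are given the cells, the numbers $k,t,\tau$, and a matrix $\widetilde P=P+E+E'$ with $\|E\|_\row,\|E'\|_\col\le\tau$. Then one can compute in polynomial time a matrix $\widehat P$ such that
\begin{equation}\label{eq:small}
\widehat P-P=H_0+F_0,\qquad\|H_0\|_{\max}\le Ct\log^3n,\qquad\|F_0\|_F^2\le Ck\tau^2\log n .
\end{equation}
\end{prop}

We need a projection that fixes the gradients on a graph, has small rank, and is bounded in sup norm. For a function $x$ on vertices and an oriented edge $e=(a,b)$, write $(\nabla x)_e=x_a-x_b$.

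\begin{lemma}[Stable projection]\label{lem:proj}
Consider an oriented multigraph on $L$ vertices, with edge weights $w_e\ge n^{-3}$ of total at most $n$. There is an orthogonal projection $T$ on the edge space $\ell^2(w)$ such that, for all $x$ and $h$,
\[
T\nabla x=\nabla x,\qquad\operatorname{rank}T\le CL\log n,\qquad\|Th\|_\infty\le C\log^3n\,\|h\|_\infty .
\]
\end{lemma}

\begin{proof}
Gradients vanish on loops, so we let $T$ vanish there and discard them.

\step{Decomposition}
Put $\varphi=1/(4\log_2(2n^4))$. The volume of a vertex set is the sum of its weighted degrees in the current graph. While some connected component has a cut of weight less than $\varphi$ times the volume of its smaller side, delete that cut. Charge each vertex on the smaller side $\varphi$ times its degree. Whenever a vertex is charged, the volume of its component at least halves, so it is charged at most $\log_2(2n^4)$ times. Hence at most half of the total weight is deleted.

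Repeat the procedure on the deleted edges. After $O(\log n)$ rounds no edges remain. We have partitioned the edges into connected subgraphs of conductance at least $\varphi$, whose numbers of vertices sum to $O(L\log n)$. Let $T$ act on the edges of each subgraph as the orthogonal projection onto the gradients of that subgraph. This gives the first two properties.

\step{The sup norm}
Fix one subgraph, and let $Q$ be its lazy random walk operator. There $Th=\nabla x$, where the normal equations read
\[
2(\Id-Q)x=g,\qquad g(a):=\frac1{\deg a}\sum_{e\ni a}\pm w_eh_e ,
\]
with signs given by the orientation. The function $g$ has stationary mean zero, and $\|g\|_\infty\le\|h\|_\infty$. Cheeger's inequality bounds the spectral gap of $Q$ below by $\varphi^2/4$. All stationary probabilities are at least $1/(2n^4)$. Therefore
\[
\|Q^jg\|_\infty\le\min\{1,\ 2n^2(1-\varphi^2/4)^j\}\,\|g\|_\infty ,
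\]
and the solution $x=\frac12\sum_{j\ge0}Q^jg$ has $\|x\|_\infty\le C\log^3n\,\|h\|_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ref}]
Call an $S\times S$ matrix $W$ \emph{admissible} if it is symmetric, doubly stochastic, supported on pairs within a cell, and $\|W\|_F^2\le k$. Its \emph{edges} are the ordered pairs $e=(u,u')$ with $W_e>0$, and they are grouped by cells. For a matrix $A$ with rows $A_u$, let $\nabla A$ have the rows $A_u-A_{u'}$, indexed by edges. Put $\Gamma=\operatorname{diag}(\sqrt{W_e})$. Since $\sum_{u,u'}W_{uu'}(x_u-x_{u'})^2\le4\|x\|^2$ on each cell,
\begin{equation}\label{eq:grad}
\|\Gamma\nabla E\|_\row\le2\tau,\qquad\|\Gamma\nabla E'\|_\col\le2\tau .
\end{equation}

\step{The program}
Find an admissible $W$ and matrices $H,F,F'$ with
\begin{equation}\label{eq:sdp}
\nabla\widetilde P=H+F+F',\qquad\|H\|_{\max}\le t,\qquad\|\Gamma F\|_\row\le2\tau,\qquad\|\Gamma F'\|_\col\le2\tau ,
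\end{equation}
and output $\widehat P=W\widetilde PW$.

This is a semidefinite program in $W$, $\Gamma^2H$, $\Gamma^2F$ and $\Gamma^2F'$, with rows indexed by all pairs within cells. The first two constraints become linear when row $e$ is multiplied by $W_e$. On each strip, $\|\Gamma F\|\le2\tau$ is equivalent to
\[
\begin{pmatrix}\Gamma^2&\Gamma^2F\\(\Gamma^2F)^\top&4\tau^2\Id\end{pmatrix}\succeq0 ,
\]
and likewise for $F'$.

Let $W_*$ be the matrix that averages over each class. It is admissible, and it is an orthogonal projection of rank at most $k$. By \eqref{eq:grad}, the choice $(W_*,\nabla P,\nabla E,\nabla E')$ is feasible. From now on, $W$ is an arbitrary feasible solution.

\step{Reduction to classes}
By \eqref{eq:grad} and \eqref{eq:sdp}, we have $\nabla P=H+F_1+F_1'$ with $\|\Gamma F_1\|_\row,\|\Gamma F_1'\|_\col\le4\tau$. Let $\bar P=W_*PW_*$. Since $\|W_*P-P\|_{\max}\le t$, we get $\|\bar P-P\|_{\max}\le2t$ and
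\begin{equation}\label{eq:bar}
\nabla\bar P=H_1+(F_1+F_1')W_*,\qquad\|H_1\|_{\max}\le3t .
\end{equation}

\step{Projection}
Keep only the edges with $W_e\ge n^{-3}$. In each cell, view them as a multigraph whose vertices are the classes, and apply Lemma~\ref{lem:proj}. Let $T$ be the direct sum of the resulting projections. Then $\Gamma T\Gamma^{-1}$ is a Euclidean orthogonal projection, acting cell by cell, of total rank at most $Ck\log n$.

Each column of $\bar P$ is constant on classes, so $T$ fixes $\nabla\bar P$. Applying $T$ to \eqref{eq:bar} gives
\[
\nabla\bar P=TH_1+F_2,\qquad F_2:=TF_1W_*+TF_1'W_*,\qquad\|TH_1\|_{\max}\le Ct\log^3n .
\]
We bound the first part of $F_2$ on row strips and the second on column strips:
\[
\|\Gamma TF_1W_*\|_F^2\le16\tau^2\operatorname{rank}T,\qquad
\|\Gamma TF_1'W_*\|_F^2\le\|\Gamma F_1'W_*\|_F^2\le16\tau^2\operatorname{rank}W_* .
\]
Thus $\|\Gamma F_2\|_F^2\le Ck\tau^2\log n$.

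\step{Averaging}
Call a matrix \emph{small} if it has a decomposition with the bounds in \eqref{eq:small}, for some constant $C$. Row $u$ of $\bar P-W\bar P$ is
\[
\sum_{u'}W_{uu'}(\nabla\bar P)_{(u,u')} .
\]
The discarded edges contribute $O(n^{-2})$ to each entry, and $TH_1$ contributes $O(t\log^3n)$. By Jensen's inequality, the contribution of $F_2$ has Frobenius norm at most $\|\Gamma F_2\|_F$. So $\bar P-W\bar P$ is small, and hence so is $P-WP$.

Smallness is preserved by transposition and by multiplication by $W$. In the identity
\[
\widehat P-P=(WP-P)+W(PW-P)+WEW+WE'W ,
\]
the first two terms are therefore small. The last two are small as well, since working strip by strip bounds both $\|WE\|_F^2$ and $\|E'W\|_F^2$ by $\tau^2\|W\|_F^2\le k\tau^2$.
\end{proof}

\section{Three-stage distance recovery}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
It suffices to treat the pairs inside $S$. Inverting the entries of $\widetilde P$ from Proposition~\ref{prop:strip} gives the root mean square bound.

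For the lost fraction, there is nothing to prove if $t<\delta$. If $t\ge r$, output $D^0$, which loses no pair. Otherwise put $t'=t/\log^4n\ge n^{-2}$. Each cell splits into $O((r/t')^d)$ classes of diameter at most $t'/L_p$. So Proposition~\ref{prop:ref} applies with $t'$ in place of $t$ and with $k=Ct'^{-d}$.

For large $n$ we have $\|H_0\|_{\max}\le\ell_pt/2$. After inverting $\widehat P$, a pair can be lost only if its entry in $F_0$ exceeds $\ell_pt/2$ in absolute value. The number of such entries is at most
\[
\frac{Ck\tau^2\log n}{t^2}\lesssim n^2(\delta/t)^{d+2}.\qedhere
\]
\end{proof}

\appendix

\section{Information-theoretic bounds}

\subsection{Upper bound}
We use a tournament of pairwise tests, as in density estimation \cite{DL}.

\begin{proof}[Proof of Theorem~\ref{thm:it}(a)]
After rescaling $t$ by a constant, it suffices to bound the number of errors larger than $Ct$. Color the pairs red or blue by independent fair coins. We estimate the blue entries using candidates built from the red ones, and then exchange the colors.

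\step{Candidates}
Let $Y'$ equal $2Y$ on red pairs and $0$ on blue pairs. This is the model with sparsity $s/2$. For each of the at most $n^n$ partitions of $V$, form a candidate matrix by averaging the off-diagonal entries of $Y'$ over each product of two parts.

Take a maximal $t$-separated set of vertices and its Voronoi partition. By Lemma~\ref{lem:latent}(1), the parts have at least $cnt^d$ vertices, and they have diameter at most $2t$. Since $sn^2t^{2d+2}\ge C\log n$, \eqref{eq:bern} shows that, with high probability, the candidate $F_*$ of this partition is within $C_1t$ of $P$ on every pair, where $C_1=4L_p+1$.

\step{Selection}
Condition on the colors and the red entries. Put $N=Cn\log n/(st^2)$. For candidates $F,F'$, let $\Omega$ be the set of blue pairs with $|F_e-F'_e|>4C_1t$. Say that $F$ \emph{beats} $F'$ if $|\Omega|\le N$ or
\[
\sum_{e\in\Omega}\operatorname{sign}(F_e-F'_e)\Big(Y_e-\frac{F_e+F'_e}2\Big)>0 .
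\]
For $F=F_*$, each term has mean at least $C_1t$. By \eqref{eq:bern} and a union bound, $F_*$ beats every candidate with high probability.

Output any $F$ that beats every candidate. Then $F$ and $F_*$ beat each other. The displayed sum is antisymmetric, so $|\Omega|\le N$ for this pair. Thus $F$ is within $5C_1t$ of $P$ on all but $N$ blue pairs. Inversion finishes the proof.
\end{proof}

\subsection{Perturbed Cantor sets}
Give $M=\{\pm1\}^{\mathbb N}$ the uniform measure. Let $x\wedge y$ be the length of the common prefix of $x$ and $y$, and let $\lambda=2^{-1/d}$. The ultrametric $\rho(x,y)=\frac12\lambda^{x\wedge y}$ makes $M$ a $d$-regular space.

Given a small $t$, let $k$ be the largest integer with $\varepsilon:=\lambda^k/8>2t$. Then $\varepsilon\asymp t$ and $2^{-k}\asymp t^d$. Write $a(x)$ for the first $k$ digits of $x$ and $\sigma(x)$ for the next digit. Let $B$ be a symmetric matrix indexed by $\{\pm1\}^k$, with entries in $\{0,\pm1\}$ and zero diagonal. Define
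\[
\dist_B(x,y):=\rho(x,y)+\varepsilon\,\sigma(x)\sigma(y)B_{a(x)a(y)} .
\]

\begin{lemma}
The function $\dist_B$ is a metric, and $\frac34\rho\le\dist_B\le\frac54\rho$. In particular the space is $d$-regular, with a constant depending only on $d$.
\end{lemma}

\begin{proof}
Call two points \emph{close} if their first $k+1$ digits agree. Close pairs are unperturbed and have $\rho<4\varepsilon$. All other pairs have $\rho\ge4\varepsilon$. This gives the comparison.

Consider three points. If all are close, their distances are those of $\rho$. If exactly two are close, these two have the same distance to the third, and it is at least $3\varepsilon$. If none are close, the ultrametric inequality leaves slack at least $4\varepsilon$ in each triangle inequality, and the perturbation uses at most $3\varepsilon$. The triangle inequality holds in each case.
\end{proof}

Write $a_u=a(X_u)$ and $\sigma_u=\sigma(X_u)$.

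\begin{proof}[Proof of Theorem~\ref{thm:it}(b) and (c)]
By the Bretagnolle--Huber inequality, a test between two equally likely laws with Kullback--Leibler divergence $\kappa$ errs with probability at least $e^{-\kappa}/4$. In the binary model, changing $j$ distances by $O(\varepsilon)$ gives divergence $O(js\varepsilon^2)$. We bound the probability of losing the pair $(1,2)$; the argument is the same for every pair.

\step{Part (b)}
Let $h\ge0$ be the least integer with $2^{-h}\le1/(snt^2)$. Since $t\le cr_*$, we have $h<k$. Take $B_{ab}=\mathbf 1\{a\wedge b=h\}$. By Markov's inequality, with probability at least $2^{-h-2}$ we have $X_1\wedge X_2=h$ and at most $2n2^{-h}$ other vertices share their first $h$ digits with $X_1$.

On this event, reveal all digits except $\sigma_1$. Flipping $\sigma_1$ changes at most $2n2^{-h}+1$ distances, each by at most $4\varepsilon$, so the divergence is $O(1)$. It changes $D_{12}$ by $2\varepsilon>2t$. Hence the pair is lost with probability at least $c2^{-h}$.

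\step{Part (c)}
Let the entries of $B$ above the diagonal be independent uniform signs. With probability at least $1/4$, we have $a_1\ne a_2$ and at most $4n2^{-k}$ other vertices $u$ have $a_u\in\{a_1,a_2\}$. Reveal everything except $B_{a_1a_2}$. Flipping this sign changes $D_{12}$ by $2\varepsilon$, with divergence at most $Cst^2(nt^d+1)^2=O(1)$.
\end{proof}

\section{Low-degree lower bound}

We use the following result of Schramm and Wein \cite[Section 2.3]{SW}, also stated in \cite[Proposition 1]{LG}. Let $(\theta_e)$ be a random vector with entries in $[\tau_-,\tau_+]\subset(0,1)$, and let $x$ be a function of it. Given $(\theta_e)$, let the $Z_e$ be independent Bernoulli variables with means $\theta_e$. Then every polynomial $\psi$ of degree at most $q$ satisfies
\begin{equation}\label{eq:sw}
\E(\psi(Z)-x)^2\ge\E x^2-\sum_{|\alpha|\le q}\frac{\kappa(x,(\theta_e)_{e\in\alpha})^2}{(\tau_-(1-\tau_+))^{|\alpha|}} .
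\end{equation}
Here $\alpha$ runs over sets of coordinates, and $\kappa$ is the joint cumulant
\begin{equation}\label{eq:cum}
\kappa(\xi_1,\dots,\xi_j)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\E\prod_{i\in J}\xi_i ,
\end{equation}
with $\pi$ ranging over the partitions of $[j]$. Cumulants are multilinear, and they vanish if the variables split into two nonempty independent families. We also use the law of total cumulance,
\[
\kappa(\xi_1,\dots,\xi_j)=\sum_\pi\kappa\Big(\big(\kappa((\xi_i)_{i\in J}\mid X)\big)_{J\in\pi}\Big).
\]

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
We use $\dist_B$, with the two halves given by the first digit. Within a half, let $B_{ab}=0$. Across the halves, let the $B_{ab}$ be independent up to symmetry, equal to each of $\pm1$ with probability $f/2$ and to $0$ otherwise. If $X_1$ and $X_2$ lie in different halves, then
\[
D_{12}=\tfrac12+\varepsilon x,\qquad x:=\sigma_1\sigma_2B_{a_1a_2}.
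\]
This proves (1). For (2), we show that the sum in \eqref{eq:sw} is $o(f)$ for $q\le n^\gamma$.

\step{Parameters}
Let $h$ be the least integer with $R:=\lambda^h\le n^{-\zeta/(d+2)}r_*$. Then $1\le h\le k$. In this proof, put
\[
m=n2^{-h}=nR^d,\qquad L=2^{k-h},\qquad\vartheta=m/L^2\asymp nt^{2d}/R^d .
\]
From $t\ge\delta_0$ we get $nt^{2d}\ge r_*^{d+2}/t^2\ge n^{2\zeta}r_*^d$. Hence $cn^{2\zeta}\le\vartheta\le m$. With $\eta=Cn^{-\zeta/2}$,
\begin{equation}\label{eq:eta}
\vartheta s\varepsilon^2\le smR^2\le\eta,\qquad
f\sqrt{n\vartheta}\,s\varepsilon^2\le Cf\,(t/\delta_1)^{d+2}(r_*/R)^{d/2}\le\eta .
\end{equation}

Condition on the first $h$ digits of every latent point, and now call the vertices with a given $h$-prefix a \emph{cell}. By Chernoff's bound, with probability $1-o(1)$ every cell has at most $2m$ vertices. It suffices to prove the bound under each such conditioning. In particular, $\psi$ may depend on the cells.

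The edge probabilities $s(3/4-D_e/2)$ lie in $[s/4,3s/4]$, and $\E x=0$. So the sum in \eqref{eq:sw} is at most
\[
\Sigma:=\sum_{1\le|\alpha|\le n^\gamma}(4s)^{|\alpha|}\,\kappa(x,(D_e)_{e\in\alpha})^2 .
\]

\step{Three types of edges}
The distance $D_{uv}$ is constant unless $u,v$ lie in different halves or in the same cell. In the first case it is $\frac12$ plus the \emph{cross} variable $\varepsilon\sigma_u\sigma_vB_{a_ua_v}$. In the second case it is the sum of a \emph{shallow} variable and a \emph{deep} variable, namely
\[
\rho(X_u,X_v)\mathbf 1\{a_u\ne a_v\}\le R\qquad\text{and}\qquad\rho(X_u,X_v)\mathbf 1\{a_u=a_v\}\le4\varepsilon .
\]
Expand each cumulant by multilinearity, and regard $x$ as one more cross edge, joining $1$ and $2$. Each term is then a multigraph with typed edges. Let it have $\nu$ vertices and $N=|\alpha|+1$ edges, of which $N_1$ are cross or deep and $N_2$ are shallow.

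The term vanishes if some vertex $u$ has degree one. If its edge is cross, flipping $\sigma_u$ negates that variable and preserves the others. Otherwise the variable is a function of $X_u\wedge X_v$, which is independent of $B$ and of the latent points other than $X_u$. So we may assume
\begin{equation}\label{eq:c1}
\nu\le N_1+N_2 .
\end{equation}

\step{Conditioning on the latent points}
Apply total cumulance with $X=(X_u)_{u\in V}$. Given $X$, the shallow and deep variables are constants, so they must form singleton parts. A part consisting of $j$ cross edges contributes only if $j$ is even and all its edges use the same entry of $B$. The $j$th cumulant of that entry is at most $j^{2j}f$ in absolute value, by \eqref{eq:cum}.

A \emph{diagram} is a typed multigraph together with a partition $\mathcal P$ of its cross edges into parts of even size. A diagram imposes equalities $a_u=a_v$. These hold between the endpoints of each deep edge, and between any two endpoints in the same half that belong to one part of $\mathcal P$. Let $b$ be the number of vertex classes generated by these equalities. Merge the classes further along shallow edges, obtaining $g$ \emph{groups}.

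A diagram contributes only if each group lies in one cell. In particular, vertices $1$ and $2$ lie in different groups. Each part of $\mathcal P$ joins two groups. These parts must connect all the groups, since otherwise the outer cumulant involves two independent families. Therefore
\begin{equation}\label{eq:c2}
g\ge2,\qquad|\mathcal P|\ge g-1,\qquad N_1\ge2(g-1),\qquad N_2\ge b-g .
\end{equation}

A set of equalities whose graph has a spanning forest with $j$ edges holds with probability at most $L^{-j}$. The size of a spanning forest is subadditive under unions. So every product of moments in the expansion \eqref{eq:cum} of the outer cumulant carries a factor at most $L^{-(\nu-b)}$. The contribution of the diagram is thus bounded in absolute value by
\[
(CN)^{CN}f^{g-1}\varepsilon^{N_1-1}R^{N_2}L^{-(\nu-b)} .
\]

\step{Summing over diagrams}
Each $\alpha$ gives at most $(CN)^{CN}$ diagrams. By Cauchy--Schwarz, at the cost of this factor we may sum the squares of their contributions. Up to relabeling the vertices other than $1$ and $2$, there are at most $(CN)^{CN}$ diagrams with $N$ edges. Each has at most $n^{g-2}(2m)^{\nu-g}$ labelings: choose one vertex in each group that contains neither $1$ nor $2$, and choose all remaining vertices within the cells so determined.

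Apart from factors $(CN)^{CN}$, one unlabeled diagram therefore adds to $\Sigma$ at most
\begin{align*}
&n^{g-2}m^{\nu-g}f^{2g-2}(s\varepsilon^2)^{N_1-1}(sR^2)^{N_2}L^{-2(\nu-b)}\\
&\qquad=n^{g-2}f^{2g-2}(s\varepsilon^2)^{N_1-1}\,\vartheta^{\nu-b}\,m^{b-g-N_2}\,(smR^2)^{N_2}\\
&\qquad\le n^{g-2}f^{2g-2}(s\varepsilon^2)^{N_1-1}\,\vartheta^{N_1-g}\,\eta^{N_2}\\
&\qquad=f^2s\varepsilon^2\,\big(f\sqrt{n\vartheta}\,s\varepsilon^2\big)^{2g-4}\,(\vartheta s\varepsilon^2)^{N_1-2g+2}\,\eta^{N_2}\\
&\qquad\le f^2s\varepsilon^2\,\eta^{N-2}.
\end{align*}
The first inequality uses $1\le\vartheta\le m$, $b-g-N_2\le0$, \eqref{eq:eta} and \eqref{eq:c1}. The second uses \eqref{eq:eta}; all exponents are nonnegative by \eqref{eq:c2}. If $\gamma$ is small enough in terms of $\zeta$, then
\[
\Sigma\le f^2s\varepsilon^2\sum_{2\le N\le n^\gamma+1}(CN)^{CN}\eta^{N-2}\le Cf^2s\varepsilon^2=o(f).
\]
Since $\E x^2=f$, applying \eqref{eq:sw} to $(\psi-\frac12)/\varepsilon$ proves (2).
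\end{proof}

\begin{thebibliography}{CLCPC21}
\bibitem[BHJK25]{BHJK} R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. FOCS, 2025.
\bibitem[CLCPC21]{CLCPC} C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. Ann. Statist. 49, 2021.
\bibitem[Cha15]{Cha} S. Chatterjee. Matrix estimation by universal singular value thresholding. Ann. Statist. 43, 2015.
\bibitem[DL01]{DL} L. Devroye, G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[EGV25]{EGV} B. Even, C. Giraud, N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
\bibitem[Fen23]{Feng} Y. Feng. Optimal estimation of large-dimensional nonlinear factor models. Preprint, 2023.
\bibitem[FMR25]{FMR} C. Fefferman, J. Marty, K. Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025.
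\bibitem[GLMZ16]{GLMZ} C. Gao, Y. Lu, Z. Ma, H. H. Zhou. Optimal estimation and completion of matrices with biclustering structures. J. Mach. Learn. Res. 17, 2016.
\bibitem[GLZ15]{GLZ} C. Gao, Y. Lu, H. H. Zhou. Rate-optimal graphon estimation. Ann. Statist. 43, 2015.
\bibitem[HJM25]{HJM25} H. Huang, P. Jiradilok, E. Mossel. Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434.
\bibitem[HJM26a]{HJM26} H. Huang, P. Jiradilok, E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
\bibitem[HJM26b]{HJM} H. Huang, P. Jiradilok, E. Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301.
\bibitem[KM11]{KM} J. Kelner, P. Maymounkov. Electric routing and concurrent flow cutting. Theoret. Comput. Sci. 412, 2011.
\bibitem[KVV04]{KVV} R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. J. ACM 51, 2004.
\bibitem[LG24]{LG} Y. Luo, C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. Ann. Statist. 52, 2024. arXiv:2308.15728.
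\bibitem[PW07]{PW} J. Peng, Y. Wei. Approximating $K$-means-type clustering via semidefinite programming. SIAM J. Optim. 18, 2007.
\bibitem[SCV18]{SCV} J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
\bibitem[SPD24]{SPD} T. Sadhukhan, M. Paul, R. Dwivedi. Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.
\bibitem[SW22]{SW} T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist. 50, 2022. arXiv:2008.02269.
\bibitem[Tro12]{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem[Xu18]{Xu} J. Xu. Rates of convergence of spectral methods for graphon estimation. ICML, 2018. arXiv:1709.03183.
\end{thebibliography}

\end{document}
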